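# How Universal Is Functional Regularization? A Simulation Theorem and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Liang describe many representation learning methods as functional regularization: a hypothesis is discarded when no learnable decoder gives it a small average loss on unlabeled data. We ask how much of semi-supervised learning this mechanism can express when the regularizer may be designed freely. The key quantity is the *slack*, the tolerance on the regularization loss, whose inverse square appears in their unlabeled sample bound. Suppose some procedure identifies the target from $m$ unlabeled $b$-bit examples with failure probability $\delta$. We construct a regularizer, with decoders of polynomial description length, that discards every other hypothesis at slack $\Omega(\ln(1/\delta)/(mb))$. The construction extends to procedures that output lists and to arbitrary semi-supervised learners with noiseless binary labels. We then show that this slack is optimal: at a constant multiple of it, every regularizer can be forced to keep a quarter of the hypothesis class. Losses on batches of up to $m/700$ examples gain only logarithmic factors. On an infinite domain, we give a problem that two unlabeled examples solve exactly, yet every regularizer with countably many decoders fails to discard anything on some instance, even at zero slack.

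## 1 Introduction

Labels are costly, and auxiliary tasks on unlabeled data are a standard way of needing fewer of them. Garg and Liang [1] give a common analysis of auto-encoders, masked self-supervision and several other such tasks. In each of them, a representation $h$ is scored by its average loss under the best member $g$ of a class of regularization functions, which we call decoders. Representations with poor scores are pruned, and labels are needed only to choose among those that remain.

This analysis says what a given auxiliary task achieves. It leaves open what the best auxiliary task could achieve. A general algorithm can use its unlabeled sample in many ways that do not resemble averaging a loss, such as counting collisions or testing for algebraic relations among examples. This raises two questions: *"If some algorithm can save labels by using unlabeled data, can a functional regularizer save them too? If so, how accurately must its loss be measured?"*

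We answer both questions. On finite domains the framework is universal, with polynomial overhead in unlabeled data. The regularizer is a penalized log-loss over boosted density models. Its analysis shows that when a test separates two distributions, no model is nearly optimal for both. Learnability of the regularizer is essential here, as the fixed regularizers of Balcan and Blum [2] are not universal.

We also determine the accuracy required, up to a constant factor. A regularization loss is a bounded concave function of the data distribution. Along a martingale of distributions its expected total decrease is therefore at most one. We construct long martingales along which the target keeps changing, so that at some step the losses cannot move enough to follow it. The argument applies to every decoder class and every bounded loss. It extends to losses on batches, and on an infinite domain it rules out pruning altogether.

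After reviewing related work and fixing the model, we state the upper and lower bounds and describe the examples behind the lower bounds. The appendices contain the remaining proofs.

## 2 Related Work

Balcan and Blum [2] analyze pruning by a fixed compatibility function, and Garg and Liang [1] make that function learnable. Lower bounds for semi-supervised learning, such as [3, 4], limit what any algorithm can gain from unlabeled data. Ours concern problems where the gain is large and limit one method of obtaining it. The universality of other kinds of regularization has been studied in multiclass learning [5, 6], where regularizers depend on the test point and need not be average losses. We know of no earlier universality theorem for the framework of [1], nor a lower bound on its slack that holds for all regularizers.

Property elicitation asks which statistics minimize an expected loss. Its basic obstruction is convexity of level sets [7], which Casalaina-Martin et al. [8] extend to losses on several observations. Unrestricted decoders evade this obstruction, since they can report the whole distribution. Our bounds hold even then. Feldman and Ghazi [9] separate statistical queries on batches of different sizes, but their bounds count queries, whereas we allow arbitrarily many decoders. Testing differences of convex functions against martingales is an idea from Banach space theory [10], and entropy appears as a budget for martingales of distributions in [11].

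Our upper bound uses the boosting argument of Trevisan, Tulsiani and Vadhan [12] and a complexity penalty in the style of [13]. The closest technical work is by Marcussen, Putterman and Vadhan [14] and by Dwork and Tankala [15]. They use hybrid arguments to analyze tests on many examples through simulators that fool single-example tests, with complexity polynomial in the inverse of an additive error. We need one loss that serves all instances, with a gap proportional to $\ln(1/\delta)$ and a complexity independent of $\delta$. Our reduction from general learners uses the packing argument of Benedek and Itai [16] and the exponential shifts of Miller et al. [17].

## 3 Problem Formulation

Let $\mathcal X$ be the input domain and $\mathcal H$ a finite class of representations. An *instance* $(D,h^*)$ consists of a distribution of unlabeled data and a target $h^*\in\mathcal H$. A *problem* $\mathcal P$ is a set of instances, and it expresses the prior knowledge that links inputs to targets.

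A *regularizer* consists of a decoder class $\mathcal G$ and a loss $L_r(h,g;x)\in[0,1]$. It may depend on the problem but not on the instance. As in [1], let
$$L_r(h,g;D)=\mathbb E_{x\sim D}L_r(h,g;x),\qquad L_r(h;D)=\inf_{g\in\mathcal G}L_r(h,g;D).$$
Given a predictor class $\mathcal F$, a prediction loss $L_c$, a labeled sample $S$ and an unlabeled sample $U$, the learner solves
$$\min_{f\in\mathcal F,\,h\in\mathcal H}L_c(f,h;S)\quad\text{subject to}\quad L_r(h;U)\le\tau. \tag{1}$$

**Definition 1.** The *survivors at slack $\epsilon$* on an instance $(D,h^*)$ are
$$\mathcal H_\epsilon(D,h^*)=\{h\in\mathcal H: L_r(h;D)\le L_r(h^*;D)+\epsilon\}.$$

This is the pruned class in Theorem 2 of [1], with $\epsilon=2\epsilon_0$. For finite classes and constant confidence, that theorem shows that (1), with a suitable $\tau$, comes within $\epsilon_1$ of the best prediction loss of $h^*$ using
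$$m_u=O\!\left(\frac{\ln(2|\mathcal G||\mathcal H|)}{\epsilon^2}\right),\qquad m_\ell=O\!\left(\frac{\ln(2|\mathcal F||\mathcal H_\epsilon(D,h^*)|)}{\epsilon_1^2}\right) \tag{2}$$
unlabeled and labeled examples. A good regularizer thus has few survivors at a large slack. We compare regularizers with unrestricted ways of pruning.

**Definition 2.** An *$(m,K,\delta)$-pruning rule* for $\mathcal P$ is a possibly randomized map from $\mathcal X^m$ to subsets of $\mathcal H$ of size at most $K$. For every $(D,h^*)\in\mathcal P$, its output on a sample from $D^m$ must contain $h^*$ with probability at least $1-\delta$.

## 4 The Reach of Functional Regularization

### 4.1 Sample Complexity Analysis

We begin with two simulation results, which are proved in Appendix A.

**Finite Domain, Arbitrary Pruning Rules.**

**Theorem 1.** *Suppose $\mathcal P$ has an $(m,K,\delta)$-pruning rule, and let $b\ge1$ satisfy $|\mathcal X|\le2^b$ and $m\le2^b$. There is a regularizer with*
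$$\ln|\mathcal G|=O\big(m^2b\,(mb+\ln|\mathcal H|)\big)$$
*such that on every instance $h^*$ minimizes $L_r(\cdot\,;D)$, and for every $8\le j\le\min\{\ln(1/\delta),8m\}$,*
$$|\mathcal H_\epsilon(D,h^*)|\le Ke^j\qquad\text{at}\qquad\epsilon=\frac{j}{9216\,mb}.$$
*If $K=1$, then $h^*$ is the only survivor at these slacks.*

For $\delta\le e^{-8}$, taking $j=8$ puts $\ln K+O(1)$ in the label bound (2), which is what the rule itself would give. The unlabeled bound is polynomial in $m$, $b$ and $\ln|\mathcal H|$.

Since $h^*$ is a minimizer, the threshold needs no tuning. If all empirical regularization losses are accurate to $\epsilon/4$, then $\tau=\min_hL_r(h;U)+\epsilon/2$ admits $h^*$ and admits only survivors.

**Finite Domain, Arbitrary Learners.** A semi-supervised learner need not prune at all, and it may output classifiers outside $\mathcal H$. It can still be replaced by (1). Here $\mathcal H$ consists of binary classifiers, $\mathcal F$ contains only the identity, and the labels are $h^*(x)$.

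**Theorem 2.** *Let $|\mathcal X|\le2^b$. Suppose a learner that draws $m$ examples from $D$ and sees the labels of the first $m_0$ has expected error at most $\eta\in(0,1)$ on every instance. Then there are $M=\mathrm{poly}(m,b,\ln|\mathcal H|,1/\eta)$ and a regularizer with $\ln|\mathcal G|\le M$ such that, on every instance, some minimizer $h^\circ$ of $L_r(\cdot\,;D)$ has error at most $9\eta$ and*
$$|\mathcal H_{1/M}(D,h^\circ)|\le2^{m_0}M.$$

By (2), the program (1) then attains error $9\eta+\epsilon_1$ from $O((m_0+\ln M)/\epsilon_1^2)$ labels and polynomially many unlabeled examples.

### 4.2 Lower Bounds

The examples for the next three theorems are in Section 5, and their analysis is completed in Appendix B.

**Finite Domain, Losses on Single Examples.**

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all integers $n\ge8$, $m\ge32n$ and $b\ge2\log_2m$, there is a problem with $|\mathcal X|\le2^b$, $|\mathcal H|\ge e^{n/8}$ and an $(m,1,e^{-n})$-pruning rule, on which every regularizer has an instance with*
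$$|\mathcal H_\epsilon(D,h^*)|\ge|\mathcal H|/4\qquad\text{at}\qquad\epsilon=\frac{Cn}{mb}.$$

On this problem, Theorem 1 leaves one survivor at slack $n/(9216mb)$. Theorem 3 says that a constant factor more slack can leave a quarter of the class. The optimal worst-case slack is therefore
$$\Theta\!\left(\frac{\ln(1/\delta)}{mb}\right).$$
In particular, whenever (2) improves on $\ln|\mathcal H|$ by more than $\ln4$ on all instances of this problem, it asks for $\Omega(m^2b^2/n)$ unlabeled examples, although $m$ suffice.

**Finite Domain, Losses on Batches.** One might hope to improve the framework by allowing losses $L_r(h,g;x_1,\dots,x_k)$, averaged over $D^k$. Losses that use random negatives or batch statistics have this form.

**Theorem 4.** *Let $d=\lceil4\log_2(mb)\rceil$, and suppose $n\ge8$, $m\ge32nd$ and $b\ge6d$. There is a problem with $|\mathcal X|\le2^b$, $|\mathcal H|\ge e^{n/8}$ and an $(m,1,e^{-n})$-pruning rule, on which every regularizer with batch size $k\le m/700$ has an instance with*
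$$|\mathcal H_\epsilon(D,h^*)|\ge|\mathcal H|/4\qquad\text{at}\qquad\epsilon=O\!\left(\frac{n\log^2(mb)}{mb}\right).$$

At batch size $m$, the indicator that the rule omits $h$ is a loss with one survivor at every slack below $1-2e^{-n}$. So, up to logarithmic factors, the whole benefit of batching arrives between $k=m/700$ and $k=m$.

**Infinite Domain, Zero Slack.** The dependence on $b$ suggests that universality fails on infinite domains. It fails even with exact knowledge of the population loss.

**Theorem 5.** *For every finite $\mathcal H$ there is a problem on the Cantor space with a $(2,1,0)$-pruning rule, on which every regularizer with a Borel loss and countable $\mathcal G$ has an instance with $\mathcal H_0(D,h^*)=\mathcal H$.*

On that instance, with unlimited unlabeled data, the constraint in (1) either excludes the target or excludes nothing. The theorem covers the infinite decoder classes of [1], because finite covering numbers and a Lipschitz loss let us pass to a countable dense subset.

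### 4.3 Discussions

**Is a learnable regularizer needed for universality?** Yes. Let $\mathcal H$ be the nonzero vectors of $\mathbb F_2^b$. Pair each $h$ with the uniform distributions on $\{x:\langle h,x\rangle=0\}$ and on $\{x:\langle h,x\rangle=1\}$. Then $O(b)$ examples identify $h$.

If $|\mathcal G|=1$, the loss is linear in $D$. Choose $h$ with the largest loss under the uniform distribution, which is the average of its two distributions. Every hypothesis survives at zero slack on at least one of these two instances, so one of them keeps half of $\mathcal H$.

**Do the survivors really cost labels?** They can. Theorems 3 and 4 use $\mathcal H\subseteq\mathbb F_2^n$ and place no restriction on the labeled task. In the different-domain setting of [1], let $h$ act as a parity on uniform inputs from $\mathbb F_2^n$.

Each wrong hypothesis then has error $1/2$ and fits $m_\ell$ labels with probability $2^{-m_\ell}$. These events are pairwise independent. By Chebyshev's inequality, a wrong survivor fits all labels with probability at least $1-2^{m_\ell}/(|\mathcal H_\epsilon|-1)$. Eliminating the wrong survivors therefore takes $\log_2|\mathcal H|-O(1)$ labels.

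**What is not claimed?** The regularizer of Theorem 1 need not be efficiently computable, and we do not show that its $\ln|\mathcal G|$ is optimal. It couples $h$ and $g$ through a data-independent term, as the dictionary learning variant in [1] does. The lower bounds concern the population set of survivors, on which the guarantees of [1] rest. They do not address analyses that exploit a decoder's overfitting to a finite sample.

## 5 Concrete Examples for the Lower Bounds

### 5.1 An Example with Frozen Cells

This example has a parameter $d$, which is $1$ for Theorem 3 and $\lceil4\log_2(mb)\rceil$ for Theorem 4. Let $\mathbb F$ be the field with $2^d$ elements, and set
$$B=\left\lfloor\frac m{32nd}\right\rfloor,\qquad A=\left\lfloor\frac b{2d}\right\rfloor-1,\qquad\mathcal X=[n]\times[B]\times\mathbb F^{A+1}.$$
Then $B\ge1$, $A\ge2$ and $|\mathcal X|\le m2^{b/2}\le2^b$.

Let $\mathcal H\subseteq\{0,1\}^n$ be a maximal set with pairwise Hamming distances greater than $n/4$. By Hoeffding's inequality a ball of radius $n/4$ has measure at most $e^{-n/8}$, so $|\mathcal H|\ge e^{n/8}$.

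**Data Property.** Write an input as $(i,u,z_0,\dots,z_A)$, and call $i$ its *group* and $(i,u)$ its *block*. Each group has $AB$ *cells* $(u,a)\in[B]\times[A]$, listed in a fixed order. A *state* freezes the first $\nu_i$ cells of each group $i$ and assigns to each frozen cell a polynomial over $\mathbb F$ of degree less than $d$.

The distribution of a state draws $(i,u,z_0)$ uniformly. For $a\ge1$, it sets $z_a=\pi(z_0)$ if cell $(u,a)$ of group $i$ is frozen with polynomial $\pi$, and otherwise draws $z_a$ uniformly and independently. The instances are the states with all $\nu_i<AB$ whose parity vector $(\nu_i\bmod2)_{i\le n}$ lies in $\mathcal H$. That vector is the target.

**Learning Without Functional Regularization.** In each group, find the first cell whose observed pairs $(z_0,z_a)$ fit no polynomial of degree less than $d$. Estimate $\nu_i$ by the number of earlier cells, or arbitrarily if there is no such cell. Output the member of $\mathcal H$ nearest to the estimated parity vector.

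The estimate of $\nu_i$ is wrong only if cell number $\nu_i+1$ fits a polynomial. Condition on $(i,u,z_0)$ for all examples, and let $N_i$ count those in the block of this cell. The fitting events are independent across groups, with probabilities at most $\min\{1,|\mathbb F|^{d-N_i}\}\le2^{d-N_i}$. Hence all estimates in a given set $I$ of groups are wrong with probability at most
$$2^{d|I|}\,\mathbb E\,2^{-\sum_{i\in I}N_i}=2^{d|I|}\left(1-\frac{|I|}{2nB}\right)^m\le(2e^{-16})^{d|I|}.$$
The output is correct unless more than $n/8$ estimates are wrong, which has probability at most $2^n(2e^{-16})^{n/8}\le e^{-n}$. This is an $(m,1,e^{-n})$-pruning rule.

**Learning With Functional Regularization.** Draw independent uniform polynomials for all cells, and put
$$T=\lfloor AB/2\rfloor=\Omega\big(mb/(nd^2)\big).$$
For $0\le t\le T$, let $D_t$ be the state with all $\nu_i=2t$. For $t<T$ and $h\in\mathcal H$, let $D_{t,h}$ be the state with $\nu_i=2t+h_i$. Then $(D_{t,h},h)$ is an instance, so every possible target occurs between $D_t$ and $D_{t+1}$. Appendices B.1 and B.2 find a step at which the losses change too little to distinguish the target at slack $O(1/T)$.

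### 5.2 An Example with a Branching Time

**Data Property.** Let $\mathcal X=\{0,1\}^{\mathbb Q\cap(0,1)}$ and $\mathcal H=\{1,\dots,N\}$. For an irrational $t\in(0,1)$ and $\omega\in\mathcal X$, the distribution $D_{t,\omega}$ sets $x_q=\omega_q$ for $q<t$ and uses independent fair bits for $q>t$. The target is the largest digit that occurs infinitely often in the base-$(N+1)$ expansion of $t$. Each target occurs for uncountably many $t$ in every interval.

**Learning Without Functional Regularization.** Two independent examples almost surely satisfy $t=\inf\{q:x_q\ne x'_q\}$. This gives a $(2,1,0)$-pruning rule.

**Learning With Functional Regularization.** For random $\omega$, the loss of each hypothesis is a bounded supermartingale in $t$. Appendix B.3 deduces that the ranking of hypotheses is locally stable somewhere, while the target takes every value nearby.

## 6 Conclusion

On finite domains, functional regularization can reproduce any way of pruning with unlabeled data, at polynomial overhead. For rules that identify the target, the best slack it can guarantee is $\Theta(\ln(1/\delta)/(mb))$. Larger decoder classes cannot improve this, and batches well below size $m$ improve it by at most logarithmic factors. On infinite domains the method is not universal. Finding the smallest decoder class that achieves the optimal slack remains open.

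# Appendix

## A Proofs of the Simulation Theorems

For a function $t$ and a signed measure $\mu$ on $\mathcal X$, write $\langle t,\mu\rangle=\sum_xt(x)\mu(x)$.

### A.1 Arbitrary Pruning Rules

Let $\phi_h(x_1,\dots,x_m)$ be the probability that the rule's output contains $h$, and let $p_h(P)=\mathbb E_{P^m}\phi_h$. Then $\sum_hp_h(P)\le K$ for every distribution $P$.

Let $\mathcal T$ consist of the constant $1$ and all functions obtained from some $\phi_h$ by fixing all arguments but one. Then $\ln|\mathcal T|=O(mb+\ln|\mathcal H|)$. Changing the distribution of one argument at a time gives
$$|p_h(P)-p_h(Q)|\le m\max_{t\in\mathcal T}|\langle t,P-Q\rangle|. \tag{3}$$

Put $\rho=1/(32m)$. A *step* replaces a function $w:\mathcal X\to[-1,1]$ by $w\pm\rho t/2$, clipped to $[-1,1]$, where $t\in\mathcal T\cup\{w\}$. A *witness of length $s$* is a sequence of $s\ge1$ steps starting from zero, and we use the same symbol for the resulting function. If $w$ is a witness of length $s$, so is $-w$.

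**Lemma 6.** *Let $8\le j\le8m$, and suppose $p_h(P)\le e^{-j}$ and $p_h(Q)\ge1-e^{-j}$. Define*
$$J(w)=2\langle w,P-Q\rangle-\langle w^2,P+Q\rangle.$$
*There is a witness $w$, of some length $s$, with $J(w)\ge s\rho^2/2$ and $J(w)>3j/(128m)$.*

*Proof.* Start from $w=0$, and write $\mu=(1-w)P-(1+w)Q$. For real $\lambda$,
$$J(w+\lambda t)-J(w)=2\lambda\langle t,\mu\rangle-\lambda^2\langle t^2,P+Q\rangle.$$
While some $t\in\mathcal T\cup\{w\}$ has $|\langle t,\mu\rangle|>\rho$, take the step with the corresponding sign. Before clipping, this increases $J$ by at least $\rho^2/2$.

Clipping cannot decrease $J$, because the contribution of each $x$ in the support of $P+Q$ is a concave quadratic maximized at $(P(x)-Q(x))/(P(x)+Q(x))\in[-1,1]$. As $J$ is bounded, the process stops after some number $s$ of steps, with $J(w)\ge s\rho^2/2$ and
$$|\langle t,\mu\rangle|\le\rho\quad\text{for all }t\in\mathcal T\cup\{w\}. \tag{4}$$

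Let $v=\langle w^2,P+Q\rangle$. Suppose for a contradiction that $v\le j/(32m)$, so that $v\le1/4$. Both $Z=\langle1-w,P\rangle$ and $Z'=\langle1+w,Q\rangle$ are then at least $1-\sqrt v\ge1/2$. Define the distributions
$$P'=(1-w)P/Z,\qquad Q'=(1+w)Q/Z'.$$
We have
$$\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)=\mathrm{Var}_P(w)/Z^2\le4v\le j/(8m).$$
Applying data processing to the event that the rule outputs $h$ gives
$$j/8\ge\mathrm{KL}(P'^m\|P^m)\ge j\,p_h(P')-\ln2,$$
so $p_h(P')<1/4$. The same argument for $Q'$ and the complementary event gives $p_h(Q')>3/4$.

On the other hand, $Z(P'-Q')=\mu-\langle1,\mu\rangle Q'$. By (4), $|\langle t,P'-Q'\rangle|\le4\rho$ for every $t\in\mathcal T$. Now (3) gives $|p_h(P')-p_h(Q')|\le1/8$, a contradiction.

Therefore $v>j/(32m)$. Since $2\rho\le j/(128m)$,
$$J(w)=v+2\langle w,\mu\rangle\ge v-2\rho>\frac{3j}{128m}.$$
In particular $s\ge1$. ∎

We now define the decoders. Put $\alpha=1/(512m)$ and $\gamma=\rho^2/32$. A decoder $g$ is a finite sequence of witnesses, and $|g|$ is their total length. It specifies a distribution $q_g$ as follows. The empty decoder gives the uniform distribution $q_\emptyset$, and appending a witness $w$ gives
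$$q_{gw}=(1-\alpha)\,\frac{(1+w/2)\,q_g}{1+\langle w,q_g\rangle/2}+\alpha q_\emptyset.$$
Define the penalized log-loss and its excess by
$$\ell(g;x)=-\ln q_g(x)+\gamma|g|,\qquad\Delta(g;P)=\ell(g;P)-\min_{g'}\ell(g';P),$$
where $\ell(g;P)=\mathbb E_{x\sim P}\,\ell(g;x)$ and the minimum is over all decoders.

The empty decoder has loss at most $b$, so this minimum is attained in the finite class
$$\mathcal G=\{g:\gamma|g|\le b\}.$$
Each step is specified by one of $2|\mathcal T|+2$ choices and a bit saying whether it starts a new witness. Hence
$$\ln|\mathcal G|\le(b/\gamma)\ln(4|\mathcal T|+5)=O\big(m^2b(mb+\ln|\mathcal H|)\big).$$
For $g\in\mathcal G$ we also have $0\le\ell(g;x)\le\ln(|\mathcal X|/\alpha)+b\le9b$.

**Lemma 7.** *Under the assumptions of Lemma 6, every decoder $g$ satisfies*
$$\Delta(g;P)+\Delta(g;Q)>\frac j{512m}.$$

*Proof.* Take $w$ and $s$ from Lemma 6, and let $a=\langle w,q_g\rangle$. We use $\ln(1-\alpha)\ge-2\alpha$, and $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$. Comparing $g$ with its extension by $w$ under $P$, and with its extension by $-w$ under $Q$, gives
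$$\Delta(g;P)\ge\langle w/2-w^2/4,P\rangle-a/2-2\alpha-\gamma s,$$
$$\Delta(g;Q)\ge\langle-w/2-w^2/4,Q\rangle+a/2-2\alpha-\gamma s.$$
The terms in $a$ cancel in the sum. Since $2\gamma s\le J(w)/8$ and $4\alpha\le j/(1024m)$, the sum is at least
$$\frac{J(w)}4-2\gamma s-4\alpha\ \ge\ \frac{J(w)}8-4\alpha\ >\ \frac{j}{512m}.\qquad∎$$

*Proof of Theorem 1.* Call $(h,g)\in\mathcal H\times\mathcal G$ *matched* if $\Delta(g;Q)=0$ for some instance $(Q,h)\in\mathcal P$. Define
$$L_r(h,g;x)=\frac{\ell(g;x)}{18b}+\frac12\,\mathbf 1[(h,g)\text{ is not matched}]\ \in[0,1].$$
On an instance $(D,h^*)$, the target has loss $\min_g\ell(g;D)/(18b)$, which is the least possible.

Let $h$ survive at slack $\epsilon=j/(9216mb)$. Since $\epsilon<1/2$, there is a matched pair $(h,g)$ with
$$\Delta(g;D)\le18b\epsilon=\frac j{512m}.$$
Choose an instance $(Q,h)$ with $\Delta(g;Q)=0$. It satisfies $p_h(Q)\ge1-\delta\ge1-e^{-j}$, so Lemma 7 forces $p_h(D)>e^{-j}$. As $\sum_hp_h(D)\le K$, there are at most $Ke^j$ survivors.

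If $K=1$, every $h\ne h^*$ has $p_h(D)\le1-p_{h^*}(D)\le e^{-j}$ and so does not survive. ∎

### A.2 Arbitrary Learners

*Proof of Theorem 2.* We construct a pruning rule whose output contains one fixed approximation of the target with high probability, and then apply Theorem 1.

Let $e_h(P)$ be the learner's expected error when inputs follow $P$ and are labeled by $h$. This is the mean of a $[0,1]$-valued function of $m+1$ independent inputs, the last being the test point. Let $\mathcal T$ now consist of the one-variable restrictions of these functions and the indicators $\mathbf 1[h(x)\ne h'(x)]$. Put
$$\|\mu\|=\max_{t\in\mathcal T}|\langle t,\mu\rangle|,\qquad\rho=\frac{\eta}{2(m+1)}.$$
As in (3), $|e_h(P)-e_h(Q)|\le(m+1)\|P-Q\|$.

By Hoeffding's inequality, the empirical distributions on $O(\rho^{-2}\ln(2|\mathcal T|))$ points form a set $\mathcal C$ that comes within distance $\rho$ of every distribution. Both $\ln|\mathcal T|$ and $\ln|\mathcal C|$ are polynomial in the parameters of the theorem.

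**A short list for each $Q\in\mathcal C$.** Let $W_Q$ be a maximal subset of $\{h:e_h(Q)\le2\eta\}$ whose members pairwise disagree on $Q$-mass greater than $8\eta$. For each $h\in W_Q$, Markov's inequality shows that the learner, run on $(Q,h)$, comes within $4\eta$ of $h$ with probability at least $1/2$.

With its inputs and random bits fixed, the learner has at most $2^{m_0}$ possible outputs. Each is within $4\eta$ of at most one member of $W_Q$. Taking expectations gives $|W_Q|\le2^{m_0+1}$.

If $(D,h^*)\in\mathcal P$ and $\|D-Q\|\le2\rho$, then $e_{h^*}(Q)\le2\eta$. By maximality, $W_Q$ contains a hypothesis whose error under $D$ is at most $8\eta+2\rho\le9\eta$.

**A stable choice of $Q$.** Let $\beta=\ln(4|\mathcal C|)/\rho$, and draw independent exponential variables $\xi_Q$ of rate $\beta$. With probability at least $3/4$, all of them are at most $\rho$. Define
$$\sigma_Q(P)=\xi_Q-\|P-Q\|,\qquad I(P)=\Big\{Q\in\mathcal C:\sigma_Q(P)\ge\max_{Q'}\sigma_{Q'}(P)-1/\beta\Big\}.$$

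For fixed $P$ and $1\le s\le|\mathcal C|$ we have $\Pr[|I(P)|\ge s]\le(1-1/e)^{s-1}$, as in [17]. To see this, condition on the $s$-th largest score and on which $s-1$ indices exceed it. By memorylessness, each of these exceeds it by more than $1/\beta$ with probability at least $1/e$, independently. If any does, then $|I(P)|<s$.

Choose $N=O(\beta^2\ln(2|\mathcal T|))$ so that the empirical distribution $\hat D$ of $N$ examples satisfies $\|\hat D-D\|\le1/(2\beta)$ with probability at least $1-e^{-8}$. There are at most $2^{bN}$ such empirical distributions. By a union bound, we can fix the shifts so that all are at most $\rho$ and every possible $\hat D$ has $|I(\hat D)|=O(bN)$.

**The pruning rule.** Output $\bigcup_{Q\in I(\hat D)}W_Q$, which has size $O(2^{m_0}bN)$.

Given an instance $(D,h^*)$, fix a maximizer $Q^*$ of $\sigma_Q(D)$. Its score is at least $-\rho$, so $\|D-Q^*\|\le2\rho$. We can therefore fix $h^\circ\in W_{Q^*}$ with error at most $9\eta$. Whenever $\|\hat D-D\|\le1/(2\beta)$, we have $Q^*\in I(\hat D)$, and the output contains $h^\circ$.

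This is an $(N,O(2^{m_0}bN),e^{-8})$-pruning rule for the problem formed by the pairs $(D,h^\circ)$. Apply Theorem 1 with $j=8$ and with $\max\{1,b,\log_2N\}$ in place of $b$. ∎

## B Proofs for the Concrete Examples

Fix a regularizer and write $R_h(D)=L_r(h;D)\in[0,1]$.

### B.1 Frozen Cells, Single Examples

*Proof of Theorem 3.* Use Section 5.1 with $d=1$, so that a frozen cell holds a constant bit. Each $R_h$ is an infimum of linear functions and is therefore concave.

Let $\bar D_{t,h}$ be obtained from $D_{t,h}$ by flipping the bits of the cells that are frozen in $D_{t,h}$ but not in $D_t$. It is also an instance with target $h$, and it has the same law as $D_{t,h}$. Each group has at most one such cell, and each input lies in one group, so
$$D_t=\tfrac12(D_{t,h}+\bar D_{t,h}).$$
Define
$$\Gamma_{t,h}=R_h(D_t)-\tfrac12\big[R_h(D_{t,h})+R_h(\bar D_{t,h})\big]\ge0.$$
Given the bits frozen in $D_{t,h}$, the mean of $D_{t+1}$ is $D_{t,h}$. By Jensen's inequality,
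$$\mathbb E\,\Gamma_{t,h}=\mathbb ER_h(D_t)-\mathbb ER_h(D_{t,h})\le\mathbb ER_h(D_t)-\mathbb ER_h(D_{t+1}).$$
Thus $\sum_{t<T}\mathbb E\,\Gamma_{t,h}\le1$ for every $h$. We can therefore fix $t$ and all the bits so that the average of $\Gamma_{t,h}$ over $h\in\mathcal H$ is at most $1/T$.

Among the $\lceil|\mathcal H|/2\rceil$ hypotheses with the largest $R_h(D_t)$, choose $h$ with $\Gamma_{t,h}\le2/T$. At least $|\mathcal H|/2$ hypotheses $h'$ satisfy $R_{h'}(D_t)\le R_h(D_t)$. For each of them, concavity gives
$$\tfrac12\big[R_{h'}(D_{t,h})+R_{h'}(\bar D_{t,h})\big]\le R_h(D_t)\le\tfrac12\big[R_h(D_{t,h})+R_h(\bar D_{t,h})\big]+\frac2T.$$
So each such $h'$ survives at slack $2/T$ on at least one of $(D_{t,h},h)$ and $(\bar D_{t,h},h)$. One of these two instances has at least $|\mathcal H|/4$ survivors, and $2/T=O(n/(mb))$. ∎

### B.2 Frozen Cells, Batches

Now $d=\lceil4\log_2(mb)\rceil$ and $k\le m/700$. The functions $R_h$ need not be concave, and the following lemma takes the place of concavity.

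**Lemma 8.** *Let $D$ be a state. Obtain $D'$ by freezing at most two further specified cells in each group, with independent uniform polynomials. Then for every $h$,*
$$\mathbb E\big(R_h(D')-R_h(D)\big)_+\le1/T.$$

*Proof.* Compare $2k$ examples drawn from $D^{2k}$ with $2k$ examples drawn from the mixture $\mathbb E[D'^{2k}]$. Their coordinates $(i,u,z_0)$ have the same law in both cases.

Suppose the values $z_0$ are distinct and each of the at most $2n$ affected blocks receives at most $d$ examples. Then the remaining coordinates also have the same conditional law, because a uniform polynomial of degree less than $d$ takes independent uniform values at any $d$ distinct points.

Since $ndB\ge m/64$, the total variation distance $\theta$ between the two laws satisfies
$$\theta\le\frac{2k^2}{2^d}+2n\left(\frac{2ek}{ndB}\right)^d\le(2k^2+2n)2^{-d}\le m^22^{-d}.$$

For a fixed decoder $g$, let $Y=L_r(h,g;D')$ and $y=L_r(h,g;D)$. Using one batch gives $|\mathbb EY-y|\le\theta$. Using the product of the losses on two batches gives $|\mathbb EY^2-y^2|\le\theta$. Hence $\mathbb E(Y-y)^2\le3\theta$, and
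$$\mathbb E|Y-y|\le\sqrt{3\theta}\le\frac{\sqrt3}{mb^2}\le\frac1{mb}\le\frac1T.$$
Since $R_h(D')\le Y$, the lemma follows by choosing $g$ with $y$ arbitrarily close to $R_h(D)$. ∎

*Proof of Theorem 4.* Fix $h$ and follow $R_h$ along the sequence $D_0,D_{0,h},D_1,D_{1,h},\dots,D_T$. By Lemma 8, the expected sum of its increases over these $2T$ moves is at most $2$. As $R_h\in[0,1]$, the expected sum of its decreases is at most $3$. Define
$$\Gamma_{t,h}=\big(R_h(D_t)-R_h(D_{t,h})\big)_++\frac1{|\mathcal H|}\sum_{h'}\big(R_{h'}(D_{t,h})-R_{h'}(D_t)\big)_+.$$
Applying Lemma 8 to the second term gives $\sum_{t<T}\mathbb E\,\Gamma_{t,h}\le4$.

Fix $t$ and the polynomials so that the average of $\Gamma_{t,h}$ over $h$ is at most $4/T$. As in Appendix B.1, choose $h$ with $\Gamma_{t,h}\le8/T$ such that at least half of all $h'$ satisfy $R_{h'}(D_t)\le R_h(D_t)$.

By Markov's inequality, at most a quarter of all $h'$ have $R_{h'}(D_{t,h})-R_{h'}(D_t)>32/T$. So at least $|\mathcal H|/4$ hypotheses satisfy
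$$R_{h'}(D_{t,h})\le R_h(D_t)+\frac{32}T\le R_h(D_{t,h})+\frac{40}T.$$
They survive on $(D_{t,h},h)$ at slack $40/T=O(nd^2/(mb))$. ∎

### B.3 The Branching Time

*Proof of Theorem 5.* Let $\omega$ consist of independent fair bits. All times below are irrational. Define
$$M_{h,g}(t)=L_r(h,g;D_{t,\omega}),\qquad M_h(t)=\inf_gM_{h,g}(t).$$
These are random variables because $\mathcal G$ is countable. Moreover, $M_{h,g}(t)$ is the conditional expectation of $L_r(h,g;\omega)$ given the coordinates below $t$.

**Continuity at all but countably many times.** The map $t\mapsto M_{h,g}(t)$ is continuous in $L^1$. Indeed, it is locally constant if the loss depends on finitely many coordinates. Such functions are dense in $L^1$, and conditional expectation is a contraction.

For $s<t$, the conditional expectation of $M_h(t)$ given the coordinates below $s$ is at most $M_{h,g}(s)$ for every $g$, and hence at most $M_h(s)$. Thus $\mathbb EM_h(t)$ is nonincreasing in $t$. Call $t$ *regular* if this function is continuous at $t$ for every $h$. All but countably many times are regular.

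Let $t$ be regular and let $t_i\to t$. For every finite nonempty $\mathcal G_0\subseteq\mathcal G$,
$$\limsup_i\mathbb E\big(M_h(t_i)-M_h(t)\big)_+\le\mathbb E\Big[\min_{g\in\mathcal G_0}M_{h,g}(t)-M_h(t)\Big].$$
The right side tends to zero as $\mathcal G_0$ increases to $\mathcal G$. Regularity gives $\mathbb EM_h(t_i)\to\mathbb EM_h(t)$. Since $|y|=2y_+-y$, it follows that $M_h(t_i)\to M_h(t)$ in $L^1$.

**A ranking with the target last.** Let
$$\Pi(t,\omega)=\{(h,h'):M_h(t)<M_{h'}(t)\}.$$
Among the relations that $\Pi(t,\omega)$ equals with positive probability at some regular time, choose one with the most pairs. Call it $\Pi$, and fix such a time $t$. Choose $h^*$ ranked last by $\Pi$, meaning that $\Pi$ contains no pair $(h^*,h')$.

Each target occurs at uncountably many times in every interval, so there are regular times $t_i\to t$ with target $h^*$. On some event of positive probability, all the strict inequalities in $\Pi$ hold at time $t$ with a common positive gap. By $L^1$ convergence, $\Pi(t_i,\omega)\supseteq\Pi$ with positive probability for large $i$. There are finitely many relations, and by maximality every strict superset of $\Pi$ has probability zero at $t_i$.

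Hence $\Pi(t_i,\omega)=\Pi$ for some $i$ and $\omega$. On the instance $(D_{t_i,\omega},h^*)$, every hypothesis has loss at most that of $h^*$, so $\mathcal H_0(D_{t_i,\omega},h^*)=\mathcal H$. ∎
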